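\documentclass[oneside,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tv}{\tilde v}
\newcommand{\hs}{\hat\sigma}
\newcommand{\hJ}{\hat J}
\newcommand{\hY}{\hat Y}
\newcommand{\hS}{\hat S}
\newcommand{\hB}{\hat B}
\newcommand{\hrho}{\hat\rho}
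\newcommand{\eps}{\varepsilon}
\newcommand{\fP}{\bm{P}}
\newcommand{\fxi}{\bm{\xi}}

\begin{document}

\title[A short proof for Kyle's model with stochastic liquidity]
{A Short Proof of Equilibrium in Kyle's Model with Stochastic Liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the equilibrium theorem of Ekren,
Mostowski and \v{Z}itkovi\'c for Kyle's model with stochastic liquidity. The
fundamental value is square integrable and has a density. The volatility of
noise trading is a positive martingale with integrable supremum, times a
H\"older factor which is bounded, bounded away from zero and subject to a
first-moment condition; this is weaker than the original hypothesis. The
singular backward equation behind the price impact is solved by one
contraction, a damped version of Heron's rule for square roots. One Gaussian
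covariance then yields both the market maker's filter and the insider's
profit. The proof uses no BSDE theory and no time change, and it does not
need the inverse price impact to be a true martingale.
\end{abstract}

\maketitle

\section{Introduction}

In the model of Kyle \cite{Kyle}, an insider who knows the value $\tv$ of an
asset hides her orders among those of noise traders, and a market maker sets
the price after seeing the sum. If the volatility $\sigma$ of the noise is
random, the insider must also decide when to spend her information. The price
impact $\lambda$ then has to meet two requirements. Its inverse can have no
drift, or she would gain by rescheduling her trades. And the remaining
uncertainty, which falls at a rate proportional to $\lambda^2\sigma^2$, must
run out exactly at maturity on every path. The construction of such a
$\lambda$ is the main difficulty of the model.

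\subsection{Literature review}
Back \cite{Back} treated non-Gaussian $\tv$ with constant $\sigma$, and
\cite{BCEL} interprets his equilibrium through optimal transport.
Collin-Dufresne and Fos \cite{CDF} introduced stochastic $\sigma$ for Gaussian
$\tv$ and reduced the search for $\lambda$ to a singular backward stochastic
differential equation (BSDE). The theorem we reprove is due to Ekren,
Mostowski and \v{Z}itkovi\'c \cite[Theorem 2.1]{EMZ}, who combine the two
features and allow the noise to be correlated with its volatility. Our
numbering and comparisons refer to the April 2022 version of that paper.

Their proof solves the BSDE through a sequence of Lipschitz equations with bmo
coefficients, a comparison theorem, two families of barrier equations and a
passage to the limit. A further bmo estimate serves to make $1/\lambda$ a true
martingale. That property, together with a time change to a Brownian bridge,
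is then used to evaluate the insider's profit. More recently, Ekren,
Nikitopoulos and Vy \cite{ENV} gave a variational construction for several
assets with Gaussian values. Their equilibrium theorem assumes that a dual
optimizer is a true martingale, and they credit the scalar case of this
condition to the BSDE and comparison arguments of \cite{EMZ}.

\subsection{Our contributions}
We prove all assertions of \cite[Theorem 2.1]{EMZ}, for the same equilibrium
and under the weaker Assumption \ref{asm}. There are three simplifications.
\begin{enumerate}[leftmargin=5ex]
\item After normalization, the BSDE becomes a fixed-point problem for an
average of the map $x\mapsto(1-\eps)x+\eps j^2/x$. This is a contraction on
the whole time interval. The estimate needed at maturity is part of the
definition of its domain, so it requires no separate argument.
\item Given the Brownian motion that drives $\sigma$, the market maker's
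estimation error is a Gaussian process. Its covariance, computed in one line,
replaces the time change.
\item We evaluate only the \emph{unconditional} profit of the candidate
strategy. It equals the mean of a conditional upper bound, which is therefore
attained. For this it is enough that $1/\lambda$ be a local martingale.
\end{enumerate}

Several ingredients are borrowed. The BSDE and the processes $\Sigma$ and
$\lambda$ come from \cite{CDF}. The candidate equilibrium, the change of
measure and the normalization by $\sqrt{T-t}$ come from \cite{EMZ}. The upper
bound on profits is Back's convexity argument as adapted in \cite{EMZ}, and the
duality behind (3) is that of \cite{BCEL}. Picard iteration near maturity,
after removal of the leading singularity, is used for liquidation BSDEs in
\cite{GH,GP}. Adding a linear term to make an iteration monotone is classical
\cite{Sat}. Related fixed-point arguments, and spurious solutions like that of
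subsection \ref{su:bubble}, occur for recursive utility in \cite{HHJ}.

Two points of the formulation are made precise below: the class in which the
BSDE has a unique solution (Remark \ref{r:class}) and the treatment of the
terminal date (Remark \ref{r:T}). The auxiliary bmo estimate in
\cite[Proposition 2.1]{EMZ} is not part of the theorem, and we neither use nor
prove it. Apart from the fact quoted in Remark \ref{r:weaker}, we rely only on
textbook stochastic calculus, as in \cite{Protter}.

\subsection{Organization of the paper}
Section \ref{s:setup} describes the model and the equilibrium and states the
theorem. Section \ref{s:ex} has two examples, which the proofs do not use.
The proofs are in Section \ref{s:proofs}.

\section{Problem setup and the main result}\label{s:setup}

\subsection{The probabilistic setup}
Fix $T>0$. Let $W$ and $B$ be Brownian motions on $[0,T]$ and $\tv$ a random
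variable with law $\nu$, all three independent. We write $\cF^S$ for the usual
augmentation of the filtration generated by $S$, and $\cF=\cF^{\tv,W,B}$. A
property holds \emph{on $[0,T)$} if it holds on $[0,t]$ for each $t<T$.
Conditioning on $W$ means conditioning on its whole path.

The class $\cS_0^+$ consists of the continuous $\cF^W$-adapted processes that
are strictly positive before $T$ and vanish at $T$. The class $\cP^2$ consists
of the $\cF^W$-progressive processes $z$ with $\int_0^Tz_t^2\,dt<\infty$ a.s.
We set $|J|_\gamma=\sup_{s<t}|J_t-J_s|/(t-s)^\gamma$ and denote the standard
normal law by $n$.

\subsection{The model}
Given $\rho\in(-1,1)$ and a positive $\cF^W$-adapted process $\sigma$, put
$\hrho=\sqrt{1-\rho^2}$ and $\hs=\hrho\sigma$. The noise traders' demand is
\[
 Z_t=N_t+\rho\int_0^t\sigma_s\,dW_s,\qquad\text{where }
 N_t=\int_0^t\hs_s\,dB_s .
\]
The insider has the filtration $\cF$ and chooses her demand $X$. The market
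maker sees $W$ and $Y=X+Z$.

\begin{definition}
A \textbf{pricing rule} is a nonanticipative map $\fP$ taking each
$\cF$-semimartingale $S$ on $[0,T]$ to an $\cF^{W,S}$-adapted process $\fP(S)$
on $[0,T]$ which is a semimartingale on $[0,T)$.

A \textbf{trading strategy} is an $\cF$-semimartingale $X$ on $[0,T]$ with
$X_0=0$. With $P=\fP(X+Z)$, its \textbf{wealth} is
\begin{equation}\label{Pi}
 \Pi(X)_t=\int_0^t(\tv-P_{s-})\,dX_s-[X,P]_t\quad(t<T),\qquad
 \Pi(X)_T=\limsup_{t\uparrow T}\Pi(X)_t+(\tv-P_T)\Delta X_T .
\end{equation}
The strategy is \textbf{$\fP$-admissible} if $\inf_{t\le T}\Pi(X)_t$ is bounded
below by an integrable random variable.
\end{definition}

\begin{definition}
A pair $(\fP^*,X^*)$ is an \textbf{equilibrium} if
\begin{enumerate}[label=(\roman*)]
\item $X^*$ is $\fP^*$-admissible and maximizes $\E[\Pi(X)_T]$ over all
$\fP^*$-admissible $X$, and
\item $\fP^*(X^*+Z)_t=\E[\tv\mid\cF^{W,X^*+Z}_t]$ for every $t\in[0,T]$.
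\end{enumerate}
\end{definition}

\begin{remark}\label{r:T}
In \cite{EMZ} prices are taken to be semimartingales on the closed interval.
For such prices, \eqref{Pi} is the usual wealth. The candidate rule, however,
is a function of the state which may be discontinuous at time $T$, so It\^o's
formula covers only $[0,T)$ for a general order flow. Our convention can only
enlarge the set of strategies that $X^*$ has to beat. We prove that the
equilibrium price itself is a semimartingale on $[0,T]$.
\end{remark}

\subsection{Regularity assumptions}
\begin{assumption}\label{asm}\
\begin{enumerate}
\item $|\rho|<1$, $\tv\in L^2$, and $\nu$ is absolutely continuous.
\item $\sigma=LJ$, where $L$ and $J$ are continuous and $\cF^W$-adapted, $L$ is
a strictly positive martingale with $L_0=1$, $J$ takes values in a compact
subset of $(0,\infty)$, and, for some $\gamma\in(0,1)$,
\[
 L^*:=\sup_{t\le T}L_t\in L^1\qquad\text{and}\qquad
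 \E\big[L_T|J|_\gamma\big]<\infty .
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{r:weaker}
Assumption 2.1 of \cite{EMZ} asks that $L$ be the stochastic exponential of a
BMO martingale and that $|J|_\gamma$ have all exponential moments. The
stochastic exponential of a continuous BMO martingale is a martingale bounded
in $L^p$ for some $p>1$ \cite[Theorems 2.3 and 3.1]{Kaz}. By the inequalities
of Doob and H\"older, their assumption implies ours.
\end{remark}

\subsection{Building blocks of the equilibrium}

\subsubsection{The functions $h$ and $R$}
Let $F_\nu$ and $\Phi$ be the distribution functions of $\nu$ and $n$, and put
\[
 h=F_\nu^{-1}\circ\Phi,\qquad
 \zeta=h^{-1}(\tv):=\Phi^{-1}(F_\nu(\tv)),\qquad
 \varphi(x)=\int_0^xh(y)\,dy .
\]
Then $h$ is nondecreasing, $\zeta$ is standard normal and $h(\zeta)=\tv$ a.s.
Define
\[
 R(u,\xi)=\int\varphi(\xi+\sqrt u\,z)\,n(dz),\qquad
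 R^c(0,v)=\sup_\xi\big(\xi v-\varphi(\xi)\big).
\]
We have $h\in L^2(n)$ and $|\varphi(x)|\le|x|(|h(x)|+|h(0)|)$. By the
Cauchy--Schwarz inequality, $h$ and $\varphi$ are integrable against
$e^{-cx^2}dx$ for each $c>1/4$. Hence $R$ is smooth on $(0,2)\times\R$ and
convex in $\xi$, and
\begin{equation}\label{heat}
 R_u=\tfrac12R_{\xi\xi},\qquad
 R_\xi=\int h(\xi+\sqrt u\,z)\,n(dz),\qquad
 \sqrt u\,R_{\xi\xi}=\int z\,h(\xi+\sqrt u\,z)\,n(dz).
\end{equation}
We set $R_\xi(0,\cdot)=h$. Since $\tv$ is a subgradient of $\varphi$ at
$\zeta$, we have $R^c(0,\tv)=\zeta\tv-\varphi(\zeta)\in L^1$. Also
$R(1,0)=\E[\varphi(\zeta)]$, so
\begin{equation}\label{kappa}
 \E\big[R(1,0)+R^c(0,\tv)\big]=\E[\zeta\tv]=:\kappa .
\end{equation}

\subsubsection{The processes $G$, $\Sigma$ and $\lambda$}
\begin{proposition}\label{p:G}
Under Assumption \ref{asm}, the BSDE
\begin{equation}\label{bsde}
 G_t=\int_t^T\Big(\hs_s^2-\frac{U_s^2}{4G_s}\Big)ds-\int_t^TU_s\,dW_s
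\end{equation}
has exactly one solution $(G,U)\in\cS_0^+\times\cP^2$ with $\sqrt G$ of class
(D). The processes
\[
 \Sigma_t=\exp\Big(-\int_0^t\frac{\hs_s^2}{G_s}\,ds\Big),\qquad
 \lambda_t=\sqrt{\Sigma_t/G_t}
\]
extend continuously to $[0,T]$, with $\Sigma_T=0$ and $\lambda_T>0$. Moreover,
$\theta:=U/(2G)\in\cP^2$, the process $M:=1/\lambda$ satisfies
$dM=M\theta\,dW$, and
\begin{equation}\label{means}
 \E\int_0^T\frac{\hs_t^2}{\sqrt{G_t}}\,dt=\frac2{\lambda_0},\qquad
 \E\int_0^T\lambda_t\hs_t^2\,dt=\frac1{\lambda_0}.
\end{equation}
\end{proposition}

Note that $d\Sigma=-\lambda^2\hs^2\,dt=-\lambda^2\,d[N]$.

\begin{remark}\label{r:class}
This is the solution used in \cite{EMZ}: for the one constructed there,
$\sqrt G/L$ is bounded, so $\sqrt G$ is of class (D). The same is true of any
solution for which $1/\lambda$ is a martingale, because $\sqrt G\le1/\lambda$.
Uniqueness is stated in \cite{EMZ} for all of $\cS_0^+\times\cP^2$, but some
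restriction is needed; see subsection \ref{su:bubble}.
\end{remark}

\subsubsection{The pricing rule $\fP^*$}
For an $\cF$-semimartingale $S$, let $\hS=S-\rho\int_0^\cdot\sigma\,dW$ and
\begin{equation}\label{rule}
 \fxi^*(S)_t=\int_0^t\lambda_s\big(d\hS_s-\theta_s\,d[\hS,W]_s\big),\qquad
 \fP^*(S)_t=R_\xi\big(\Sigma_t,\fxi^*(S)_t\big).
\end{equation}
As $\lambda$ is continuous and $\theta\in\cP^2$, the process $\fxi^*(S)$ is an
$\cF^{W,S}$-semimartingale on $[0,T]$ and depends on $S$ nonanticipatively. By
It\^o's formula, $\fP^*$ is a pricing rule.

\subsubsection{The processes $\xi^*$ and $X^*$}
The candidate strategy is given on $[0,T)$ by the linear system
\begin{equation}\label{star}
 dX^*_t=\frac{\lambda_t\hs_t^2}{\Sigma_t}(\zeta-\xi^*_t)\,dt,\qquad
 d\xi^*_t=\lambda_t\,(dX^*_t+dN_t),\qquad X^*_0=\xi^*_0=0 .
\end{equation}
We show in subsection \ref{su:thm} that it has a unique solution, which extends
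continuously to $T$. We write $Y^*=X^*+Z$, $\hY^*=X^*+N$, $P^*=\fP^*(Y^*)$ and
$\cF^{m*}=\cF^{W,Y^*}$.

\subsection{The main theorem}
\begin{theorem}\label{t:main}
Under Assumption \ref{asm}, $(\fP^*,X^*)$ is an equilibrium, and $P^*$ is a
continuous $\cF$-semimartingale on $[0,T]$. Furthermore:
\begin{enumerate}
\item The insider's conditional expected profit is
\[
 \E[\Pi(X^*)_T\mid\tv]=\frac{R(1,0)+R^c(0,\tv)}{\lambda_0}.
\]
\item For an $\cF^{m*}$-Brownian motion $\hB$ orthogonal to $W$,
\[
 d\hY^*_t=\hrho\sigma_t\,d\hB_t,\qquad
 d\xi^*_t=\lambda_t\,d\hY^*_t,\qquad
 dP^*_t=\lambda_tR_{\xi\xi}(\Sigma_t,\xi^*_t)\,d\hY^*_t .
\]
The processes $\xi^*$, $\hY^*$ and $Y^*$ are $\cF^{m*}$-martingales, and the
first two are orthogonal to $W$.
\item $\xi^*_T=h^{-1}(\tv)$ a.s. Given $\cF^{m*}_t$, the law of $\xi^*_T$ is
$N(\xi^*_t,\Sigma_t)$ and the law of $\tv$ is its image under $h$.
\end{enumerate}
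\end{theorem}

\section{Examples}\label{s:ex}

\subsection{Deterministic $J$}
If $J$ is deterministic, It\^o's formula shows that
\[
 G_t=\hrho^2L_t^2\int_t^TJ_s^2\,ds,\qquad
 \Sigma_t=\frac{\int_t^TJ_s^2\,ds}{\int_0^TJ_s^2\,ds},\qquad
 \frac1{\lambda_t}=\hrho L_t\Big(\int_0^TJ_s^2\,ds\Big)^{1/2},
\]
as in the deterministic-growth case of \cite{CDF}. Take $J=1$ and let $L_T$ be
in $L\log L$ but in no $L^p$ with $p>1$. Then Assumption \ref{asm}(2) holds by
Doob's inequality, while that of \cite{EMZ} fails by Remark \ref{r:weaker}.

\subsection{A solution of the BSDE outside class (D)}\label{su:bubble}
Let $\hs=1$, so that Proposition \ref{p:G} gives $G_t=T-t$. For $x_0>0$, let $x$
be the positive solution on $[0,T)$ of the locally Lipschitz equation
\[
 dx_t=\frac{x_t(2+x_t)}{2(1+x_t)}\,\frac{dt}{T-t}
 +\frac{2x_t}{\sqrt{T-t}}\,dW_t .
\]
On the clock $\log\frac T{T-t}$, the process $\log x$ has constant volatility
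and drift between $-3/2$ and $-1$, so $x_t\to0$ a.s.\ as $t\uparrow T$. The
process $V_t=\sqrt{T-t}\,(1+x_t)$ satisfies $dV=-dt/(2V)+2x\,dW$. Thus
$(V^2,4Vx)\in\cS_0^+\times\cP^2$ also solves \eqref{bsde}, and $V_0^2>T$.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition \ref{p:G}}
Put $\hJ=\hrho J$ and choose constants $a,b$ with $0<a\le\hJ\le b$. Let
$d\Q=L_T\,d\PP$, and write $\E^\Q_t$ for $\Q$-conditional expectation given
$\cF^W_t$. By Bayes' rule, $(\Q,\cF^W)$-martingales have continuous versions.
This applies to $K_t=\E^\Q_t[|\hJ|_\gamma]$, $t\in[0,T]$, which is finite by
Assumption \ref{asm}. We look for a solution of the form
$\sqrt{G_t}=L_t\sqrt{T-t}\,g_t$, with $g$ close to $\hJ$ near maturity.

\subsubsection{The contraction}
Set
\[
 \eps=\frac{a^2}{a^2+b^2},\qquad k=\frac1{2\eps},\qquad
 f(j,x)=(1-\eps)x+\eps\frac{j^2}x .
\]
For $j,x\in[a,b]$ we have $0\le f_x\le1-\eps$ and $f(j,j)=j$. So $f(j,x)$ lies
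between $j$ and $x$, and $|f(j,x)-j|\le(1-\eps)|x-j|$.

Let $\cC$ be the set of continuous $\cF^W$-adapted processes $g$ on $[0,T)$ with
\begin{equation}\label{C}
 a\le g_t\le b,\qquad |g_t-\hJ_t|\le\eps^{-1}K_t(T-t)^\gamma .
\end{equation}
It contains $\hJ$ and is complete for the distance
$\|\sup_t|g_t-g'_t|\|_{L^\infty}$. Using the probability measures
$\mu_t(ds)=k(T-s)^{k-1}(T-t)^{-k}\,ds$ on $[t,T)$, define
\[
 \Psi(g)_t=\E^\Q_t\int_t^Tf(\hJ_s,g_s)\,\mu_t(ds).
\]
This process has a continuous version, since
\begin{equation}\label{Qmart}
 (T-t)^k\Psi(g)_t+\int_0^tk(T-s)^{k-1}f(\hJ_s,g_s)\,ds
 \quad\text{is a $\Q$-martingale.}
\end{equation}
It takes values in $[a,b]$, and
\[
 |\Psi(g)_t-\hJ_t|
 \le\E^\Q_t\int_t^T\Big((1-\eps)|g_s-\hJ_s|+|\hJ_s-\hJ_t|\Big)\mu_t(ds)
 \le\Big(\frac{1-\eps}\eps+1\Big)K_t(T-t)^\gamma .
\]
So $\Psi$ maps $\cC$ into itself. It is a contraction with constant $1-\eps$.
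Let $g$ be its fixed point.

\subsubsection{The solution}
Put $y_t=\sqrt{T-t}\,g_t$. By \eqref{Qmart} and the product rule, the
$\Q$-drift of $y$ is
\[
 \frac{(k-\frac12)g_t-kf(\hJ_t,g_t)}{\sqrt{T-t}}=-\frac{\hJ_t^2}{2y_t}.
\]
Let $V=Ly$ and $A_t=\int_0^t\hs_s^2/(2V_s)\,ds$. By Bayes' rule and integration
by parts, $m=V+A$ is a $\PP$-local martingale on $[0,T)$. We also have
\begin{equation}\label{dom}
 V_t\le b\sqrt{T-t}\,L^*,\qquad A_T\le(b^2/a)\sqrt T\,L^* .
\end{equation}
Define $G=V^2\in\cS_0^+$, and then $\Sigma$, $\lambda$ and $M=V/\sqrt\Sigma$ on
$[0,T)$ as in the statement. Explicitly,
\begin{equation}\label{explicit}
 \Sigma_t=\frac{T-t}T\,e^{-2I_t},\qquad M_t=\sqrt T\,L_t\,g_t\,e^{I_t},\qquad
 I_t=\int_0^t\frac{\hJ_s^2-g_s^2}{2g_s^2\,(T-s)}\,ds .
\end{equation}
By \eqref{C}, $I_t$ has a finite limit and $g_t\to\hJ_T$ as $t\uparrow T$. Hence
$\Sigma_T=0$, and $M$ is continuous and strictly positive on $[0,T]$.

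The product rule gives, on $[0,T)$,
\begin{equation}\label{two}
 dM=\frac{dm}{\sqrt\Sigma},\qquad
 d\big(V\sqrt\Sigma\big)+\lambda\hs^2\,dt=\sqrt\Sigma\,dm .
\end{equation}
Stopping $M$ when it reaches a large level shows that it is a local martingale
on the closed interval. So $dM=M\theta\,dW$ for some $\theta\in\cP^2$. Then
$dm=V\theta\,dW$ and $dG=(G\theta^2-\hs^2)\,dt+2G\theta\,dW$, which is
\eqref{bsde} with $U=2G\theta\in\cP^2$.

Since $\lambda\hs^2\,dt=2\sqrt\Sigma\,dA$, the bounds \eqref{dom} show that the
local martingales $V+A$ and $V\sqrt\Sigma+\int_0^\cdot\lambda\hs^2\,dt$ are
dominated by a multiple of $L^*$. They are therefore martingales on $[0,T]$.
Both start at $V_0=1/\lambda_0$, and $V_T=0$, so \eqref{means} follows.

\subsubsection{Uniqueness}
By \eqref{dom}, $V$ is of class (D). Let $(G',U')$ be another solution with
$V'=\sqrt{G'}$ of class (D). By It\^o's formula $V'$ has drift $-\hs^2/(2V')$ on
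$[0,T)$, so the drift of $V-V'$ has the sign of $V-V'$. By Tanaka's formula,
$|V-V'|$ is a local submartingale on $[0,T)$. It is of class (D) and tends to
$0$ at $T$, so it vanishes. Hence $G'=G$, and then $U'=U$. \qed

\begin{remark}
Although we do not need it, $1/\lambda$ is a true martingale under the
assumption of \cite{EMZ}. By \eqref{C} and \eqref{explicit}, the $\Q$-local
martingale $M/L$ is dominated by $c\exp(c\int K_s\,\pi(ds))$, where $c$ is a
constant and $\pi$ is the probability measure proportional to
$(T-s)^{\gamma-1}ds$. By Jensen's inequality, the $\Q$-mean of this bound is at
most $c\,\E[L_Te^{c|\hJ|_\gamma}]$, which is finite by Remark \ref{r:weaker}
and H\"older's inequality.
\end{remark}

\subsection{Proof of Theorem \ref{t:main}}\label{su:thm}
Let $\cH$ be the usual augmentation of
$\cH^0_t=\sigma(W_s:s\le T)\vee\sigma(\xi^*_s:s\le t)$. It describes a market
maker who is shown the whole path of $W$ in advance.

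\begin{lemma}\label{l:bridge}
The system \eqref{star} has a unique solution on $[0,T)$, and
$\xi^*_t\to\zeta=:\xi^*_T$ a.s.\ as $t\uparrow T$. For $t<T$, the variable
$\eta_t=(\zeta-\xi^*_t)/\sqrt{\Sigma_t}$ is standard normal and independent of
$\cH_t$, and
\begin{equation}\label{cov}
 \E[\tv\eta_t\mid W]=\kappa\sqrt{\Sigma_t}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=\zeta-\xi^*$. As $d\Sigma=-\lambda^2\hs^2\,dt$, the equation for
$\xi^*$ is equivalent to $d(\delta/\Sigma)=-(\lambda/\Sigma)\,dN$, that is, to
\[
 \delta_t=\Sigma_t\Big(\zeta-\int_0^t\frac{\lambda_s\hs_s}{\Sigma_s}\,dB_s\Big).
\]
Given $W$, this is a Wiener integral, independent of $\zeta$. So $\delta$ is
conditionally a centered Gaussian process, with
\[
 \E[\delta_s\delta_t\mid W]
 =\Sigma_s\Sigma_t\Big(1-\int_0^s\frac{d\Sigma_r}{\Sigma_r^2}\Big)=\Sigma_t,
 \qquad s\le t<T .
\]
Thus $\delta_t$ is conditionally uncorrelated with
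$\xi^*_s=\delta_0-\delta_s$ for all $s\le t$, and the law of $\zeta$ given
$\cH^0_t$ is $N(\xi^*_t,\Sigma_t)$. This law is weakly continuous in $t$, so by
backward martingale convergence it is also the law given $\cH_t$. In
particular, $\xi^*_t=\E[\zeta\mid\cH_t]$ converges a.s. The limit is $\zeta$
because $\E[\delta_t^2]=\E[\Sigma_t]\to0$.

Finally, the covariance with $s=0$ gives
$\E[\eta_t\mid W,\zeta]=\sqrt{\Sigma_t}\,\zeta$. Multiplying by $\tv=h(\zeta)$
and averaging over $\zeta$ yields \eqref{cov}.
\end{proof}

\subsubsection{Rationality and the equilibrium dynamics}
In terms of $\eta$,
\begin{equation}\label{dX}
 dX^*_t=\frac{\hs_t^2}{\sqrt{G_t}}\,\eta_t\,dt .
\end{equation}
By Lemma \ref{l:bridge} and \eqref{means}, the total variation of $X^*$ on
$[0,T]$ has mean at most $2/\lambda_0$. So $X^*$ is a trading strategy and
$[\hY^*,W]=0$, whence $\fxi^*(Y^*)=\int\lambda\,d\hY^*=\xi^*$ on $[0,T]$. As
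$\lambda$ is continuous, positive and $\cF^W$-adapted, we get
$\cF^{m*}=\cF^{W,\xi^*}\subseteq\cH$. Lemma \ref{l:bridge} and \eqref{heat} give
\begin{equation}\label{rational}
 P^*_t=R_\xi(\Sigma_t,\xi^*_t)=\E[h(\zeta)\mid\cH_t]=\E[\tv\mid\cH_t],
 \qquad t\in[0,T].
\end{equation}
Since $\xi^*_t$ and $\Sigma_t$ are $\cF^{m*}_t$-measurable, we may replace
$\cH_t$ by $\cF^{m*}_t$ both here and in the conditional law of $\zeta$. This
proves condition (ii) and part (3).

In particular, $\xi^*$ is a continuous $\cF^{m*}$-martingale, with
$d[\xi^*]=\lambda^2\hs^2\,dt$ and $[\xi^*,W]=0$. By L\'evy's theorem,
$\hB=\int d\xi^*/(\lambda\hs)$ is an $\cF^{m*}$-Brownian motion orthogonal to
$W$, and $d\hY^*=\hs\,d\hB$. The brackets of the local martingales $\hY^*$ and
$Y^*$ are bounded by a multiple of $(L^*)^2$, so both are martingales by the
Burkholder--Davis--Gundy inequality.

Let $q^*_t=R_{\xi\xi}(\Sigma_t,\xi^*_t)\ge0$. Since $d[\xi^*]=-d\Sigma$, It\^o's
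formula and the heat equation give $dP^*=q^*\lambda\,(dX^*+dN)$ on $[0,T)$. It
remains to include the endpoint. By \eqref{rational}, $P^*$ is an $L^2$-bounded
$\cH$-martingale, and it tends to the $\cH_{T-}$-measurable variable
$\tv=P^*_T$. Hence $\int_0^T(q^*\lambda)^2\,d[N]<\infty$. By \eqref{heat},
$\sqrt{\Sigma_t}\,q^*_t=\E[\tv\eta_t\mid\cH_t]$, so $\E[q^*_t\mid W]=\kappa$ by
\eqref{cov}. Therefore
\[
 \E\int_0^Tq^*\lambda\,|dX^*|
 =\E\int_0^Tq^*|\eta|\,\frac{-d\Sigma}{\sqrt\Sigma}\le2\kappa .
\]
So $P^*$ is a continuous $\cF$-semimartingale on $[0,T]$, and part (2) is
proved.

\subsubsection{An upper bound for admissible strategies}
Define the random function
\[
 w(u,x)=R(u,x)-\tv x+R^c(0,\tv)=\int w(0,x+\sqrt u\,z)\,n(dz).
\]
By the definition of $R^c$, $w(0,\cdot)\ge0$. So $w$ is nonnegative, convex in
$x$ and, by Fatou's lemma, lower semicontinuous on $[0,1]\times\R$.

Let $X$ be $\fP^*$-admissible, and write $\Pi=\Pi(X)$, $\xi=\fxi^*(X+Z)$,
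$P=\fP^*(X+Z)$, $w_t=w(\Sigma_t,\xi_t)$ and
$q_t=R_{\xi\xi}(\Sigma_t,\xi_{t-})\ge0$. From \eqref{rule} and
$dM=M\theta\,dW$ we get
\[
 M\,d\xi+d[M,\xi]=dX+dN,\qquad \Delta X=M\Delta\xi,\qquad
 d[\xi]^c+d\Sigma=\lambda^2\big(d[X]^c+2\,d[X,N]\big).
\]
With these identities, It\^o's formula and the heat equation yield, on $[0,T)$,
\begin{align*}
 d(Mw)&=w_-\,dM+(P_--\tv)(dX+dN)
 +q\lambda\big(\tfrac12d[X]^c+d[X,N]\big)
 +M\big(\Delta w-(P_--\tv)\Delta\xi\big),\\
 d\Pi&=(\tv-P_-)\,dX-q\lambda\big(d[X]^c+d[X,N]\big)-M\,\Delta P\,\Delta\xi .
\end{align*}
In the sum, the terms in $dX$ and $d[X,N]$ cancel and the term in $d[X]^c$ is
nonpositive. The jump term is $M(\Delta w-(P-\tv)\Delta\xi)$. It is nonpositive
by convexity, since $P_t-\tv=w_x(\Sigma_t,\xi_t)$. Thus
\[
 \Pi_t+M_tw_t\le\Lambda_t:=\frac{w(1,0)}{\lambda_0}
 +\int_0^tw_{s-}\,dM_s+\int_0^t(P_{s-}-\tv)\,dN_s,\qquad t<T .
\]
The $\cF$-local martingale $\Lambda$ has an integrable initial value and
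dominates $\Pi$, so it is bounded below by an integrable random variable. By
Fatou's lemma it is a supermartingale, it converges a.s.\ as $t\uparrow T$, and
$\E[\Lambda_{T-}\mid\tv]\le\Lambda_0$. Lower semicontinuity, followed by
convexity of $w(0,\cdot)$, gives
\[
 \Pi_T\le\Lambda_{T-}-M_Tw(0,\xi_{T-})+M_T\big(\tv-h(\xi_T)\big)\Delta\xi_T
 \le\Lambda_{T-}-M_Tw(0,\xi_T)\le\Lambda_{T-}.
\]
We conclude that
\begin{equation}\label{upper}
 \E[\Pi(X)_T\mid\tv]\le\frac{R(1,0)+R^c(0,\tv)}{\lambda_0}.
\end{equation}

\subsubsection{Admissibility and optimality of $X^*$}
Since $X^*$ is continuous and of finite variation, \eqref{dX} gives
\[
 \Pi(X^*)_t=\int_0^t(\tv-P^*_s)\,\eta_s\,\frac{\hs_s^2}{\sqrt{G_s}}\,ds .
\]
By \eqref{rational} and the Cauchy--Schwarz inequality,
$\E[\,|(\tv-P^*_s)\eta_s|\mid W]\le\|\tv\|_{L^2}$. So, by \eqref{means}, the
total variation of $\Pi(X^*)$ has mean at most $2\|\tv\|_{L^2}/\lambda_0$, and
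$X^*$ is admissible. Next, $\E[P^*_s\eta_s\mid W]=0$ by Lemma \ref{l:bridge}.
Fubini's theorem, \eqref{cov} and \eqref{means} now give
\[
 \E[\Pi(X^*)_T]
 =\kappa\,\E\int_0^T\sqrt{\Sigma_s}\,\frac{\hs_s^2}{\sqrt{G_s}}\,ds
 =\kappa\,\E\int_0^T\lambda_s\hs_s^2\,ds=\frac\kappa{\lambda_0}.
\]
By \eqref{kappa}, this is the mean of the right-hand side of \eqref{upper}.
Hence $X^*$ is optimal, and \eqref{upper} holds with equality a.s.\ for
$X=X^*$. This proves condition (i) and part (1). \qed

\end{document}
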